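# One fixed layer suffices: universal approximation at minimal width with tied leaky ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaky ReLU networks of width $\max\{2,d_x,d_y\}$ approximate every $L^p$ map from $\mathbb R^{d_x}$ to $\mathbb R^{d_y}$ on compact sets, and no smaller width does. The known proofs design the hidden layers anew for each target and accuracy. We show that this freedom is unnecessary. For each slope $\alpha>0$, $\alpha\ne1$, and every sufficiently large $w=\max\{d_x,d_y\}$, there is one invertible layer of width exactly $w$ whose iterates, placed between an affine input map and an affine output map, are universal. A Hölder map of order $r$ is approximated to accuracy $\varepsilon$ in $O(\varepsilon^{-d_x/r})$ iterations, and this order is optimal. In all dimensions, one fixed block of layers of width $\max\{2,d_x,d_y\}$ does the same, with a logarithmic loss in the number of iterations. Both results hold in the supremum norm if some neurons use a leaky ReLU with a unit step.

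**Keywords:** universal approximation, minimal width, weight tying, leaky ReLU, reversible computation

## 1 Introduction

A feedforward neural network (FNN) alternates affine maps with activations that act on each coordinate separately. Universality can be reached by increasing the width (Cybenko, 1989), or by fixing the width and increasing the depth (Hanin and Sellke, 2017). In the second regime one asks for the *minimal width* at which all maps from $\mathbb R^{d_x}$ to $\mathbb R^{d_y}$ in a given class can be approximated.

For $L^p$ approximation this question is well understood. Park et al. (2021) introduced a coding scheme made of an encoder, a memorizer and a decoder. Cai (2023) showed that the width is at least $\max\{d_x,d_y\}$ for any activation, and that the leaky ReLU (LReLU) needs exactly $\max\{2,d_x,d_y\}$ on compact sets. Kim et al. (2024) and Shin et al. (2025) extended this to many other activations.

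Rochau, Chan and Gottschalk (2024) proved the LReLU theorem by an explicit coding scheme with one fixed slope. They also obtained uniform approximation at the same width from LReLUs with steps. With continuous monotone activations, uniform approximation can require much larger widths (Hwang, 2023; Chu and Weinkove, 2026).

In these constructions the hidden layers depend on the target, and the number of free parameters diverges with the accuracy. A second line of work restricts the layers.

- Cai (2024) composes maps from a fixed vocabulary of size $O(d^2)$, in an order that depends on the target.
- Zhang, Lu and Zhao (2023) iterate one ReLU block of width $69d_x+48$, chosen for the scalar target and the accuracy.
- Abadie, Hutter and Bölcskei (2026) use one recurrent network per target on an interval. The preprint arXiv:2612.30035 reaches the sharp Hölder rate with one sufficiently wide recurrent layer per target, and arXiv:2612.29078 studies the trade-off between parameters and iterations.
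- Bournez, Cohen and Wurm (2025) give a fixed recurrent ReLU network that approximates computable functions from a code supplied in its input. They also prove Turing completeness of iterated networks of width four (2026).

To our knowledge, none of these works obtains universality at the minimal width from the iterates of a fixed map. The difficulty is that at width $d_x=d_y$ every neuron is needed to carry the input, and later the output. No neuron is left for a clock or a program.

| Reference | Hidden layers | Width |
|---|---|---|
| Cai (2023); Rochau et al. (2024) | unrestricted | $\max\{2,d_x,d_y\}$ |
| Cai (2024) | words in $O(d^2)$ fixed maps | $d=d_x=d_y\ge2$ |
| Zhang et al. (2023) | one block, depending on the target | $69d_x+48$, for $d_y=1$ |
| **Theorem 4** | **one fixed layer** | $\max\{w_0(\alpha),d_x,d_y\}$ |
| **Theorem 5** | **one fixed block** | $\max\{2,d_x,d_y\}$ |

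*Table 1: $L^p$ universal approximation on compact sets.*

**Our contributions** have three parts. First, once $\max\{d_x,d_y\}$ exceeds a constant, the $L^p$ and stepped-LReLU theorems of Rochau et al. remain true when all hidden layers are copies of one layer, fixed before the target is known (Theorem 4). Second, in all dimensions the hidden layers can be taken to repeat one fixed block (Theorem 5). Third, the iteration count is optimal in the first result, and optimal up to logarithms in the second (Theorem 7).

Several ingredients are classical:

- storing stacks in real coordinates (Moore, 1991; Koiran, Cosnard and Garzon, 1994; Siegelmann and Sontag, 1995);
- undoing intermediate results (Bennett, 1973);
- coding a function on two scales (Lupanov, 1965; Yarotsky and Zhevnerchuk, 2020);
- pipelining (Leiserson and Saxe, 1991).

Pipelining turns a block into a recurrent layer, but normally multiplies the width by the depth. We avoid this cost by using a block whose size does not depend on the dimension, and by letting its unoccupied stages carry the remaining input and output coordinates.

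**Structure of the paper.** Section 2 states the results. Section 3 writes the coding scheme as a reversible program, and Section 4 shows that LReLU networks execute the elementary steps of such programs exactly. Section 5 builds a fixed interpreter. Sections 6, 7 and 8 prove the three theorems, and Section 9 concludes.

## 2 Notation and main results

### 2.1 Tied leaky ReLU networks as universal approximators

**Definition 1.** Fix $\alpha\in(0,1)\cup(1,\infty)$ and put $\lambda:=\min\{\alpha,1/\alpha\}$. Let
$$\sigma_\alpha(t):=\begin{cases}\alpha t&t<0\\ t&t\ge0\end{cases},\qquad \rho_{\alpha,1}(t):=\sigma_\alpha(t)+\mathbf 1_{[0,\infty)}(t).$$
We treat two cases in parallel.

- In the *continuous case* the only activation is $\sigma_\alpha$, and errors are measured in $L^p$ for any $p\in[1,\infty)$.
- In the *stepped case* each neuron uses $\sigma_\alpha$ or $\rho_{\alpha,1}$, and errors are measured in the supremum norm.

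**Definition 2.** A *layer* of width $w$ is a map $T(z)=W\varsigma(z)+b$ of $\mathbb R^w$, where $W$ is invertible and $\varsigma$ applies an activation to each coordinate. A *block* is a finite composition of layers. The *tied networks* of a block $B$ are the maps
$$\phi=A_{\rm out}\circ B^n\circ A_{\rm in},\qquad n\in\mathbb N,$$
with affine $A_{\rm in}:\mathbb R^{d_x}\to\mathbb R^w$ and $A_{\rm out}:\mathbb R^w\to\mathbb R^{d_y}$. For $d_x,d_y\le w$ they are FNNs of width $w$.

**Definition 3.** A class of networks is *universal* if, for every compact $\mathcal K\subset\mathbb R^{d_x}$, it approximates arbitrarily well every map in $L^p(\mathcal K,\mathbb R^{d_y})$ for every $p\in[1,\infty)$ (continuous case), or every map in $C^0(\mathcal K,\mathbb R^{d_y})$ (stepped case).

For $r>0$ and $k:=\lceil r\rceil-1$, let $\mathcal H^r$ be the set of maps $f:[0,1]^{d_x}\to[0,1]^{d_y}$ whose components have partial derivatives up to order $k$ bounded by $1$, those of order $k$ being $(r-k)$-Hölder with constant $1$.

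**Theorem 4.** *In both cases there is $w_0=w_0(\alpha)$ such that for every $w\ge w_0$ there is a single layer $T$ of width $w$ with the following properties for all $d_x,d_y\le w$.*

1. *The tied networks of $T$ are universal.*
2. *For every $r>0$, $f\in\mathcal H^r$ and $\varepsilon\in(0,\frac12)$, one of them approximates $f$ on $[0,1]^{d_x}$ with error at most $\varepsilon$ and $n\le C\varepsilon^{-d_x/r}$. Here $C$ depends only on $\alpha,w,r,p$.*

**Theorem 5.** *In both cases and for every $w\ge2$ there is a block $B$ of width $w$ for which both statements of Theorem 4 hold, with the bound $n\le C\varepsilon^{-d_x/r}\log^C(2/\varepsilon)$.*

**Remark 6.** The width cannot be lowered. It is at least $\max\{d_x,d_y\}$ by Lemma 1 of Cai (2023), and networks of width one with our activations are monotone. So the minimal width $\max\{2,d_x,d_y\}$ is always attained with a fixed periodic sequence of hidden layers. The period is bounded in terms of $\alpha$ alone, and it equals one when $\max\{d_x,d_y\}\ge w_0$.

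Our $w_0$ is very large, and we have not tried to reduce it. We do not address two further features of the results of Rochau et al.: a hidden layer with a single neuron, and the case $d_x=d_y=1$ with negative slopes.

### 2.2 The number of iterations is optimal

**Theorem 7.** *Let $B$ be a block of any width, in either case, and fix $r,d_x,d_y$. There is $c>0$ such that, for all small $\varepsilon$, some $f\in\mathcal H^r$ has $L^1$ distance greater than $\varepsilon$ from every tied network of $B$ with $n\le c\,\varepsilon^{-d_x/r}$.*

## 3 A reversible coding scheme

We keep the division into encoder, memorizer and decoder of Park et al. (2021), but build all three from one finite set of injective instructions.

**Definition 8.** A map on an interval is *admissible* if it is continuous and piecewise linear, with finitely many pieces and all slopes in $\lambda^{\mathbb Z}$.

Any nondegenerate compact interval can be mapped admissibly onto any other. Indeed, if the ratio of their lengths lies in $[\lambda^{j+1},\lambda^j]$, then these two slopes and one suitably placed breakpoint suffice.

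Let $q:=\lceil1/\lambda\rceil\ge2$ and $\Sigma:=\{0,\dots,q-1\}$, with addition modulo $q$. For $a\in\Sigma$ fix an admissible bijection $\psi_a:[0,1]\to[\frac aq,\frac{a+1}q]$ with slopes in $[\mu,\lambda]$, where $\mu>0$. For a word $u=u_1\cdots u_k$ put $\psi_u:=\psi_{u_1}\circ\dots\circ\psi_{u_k}$. The intervals $\psi_u([0,1])$, $u\in\Sigma^k$, tile $[0,1]$ and have length at most $\lambda^k$. Moreover,
$$\operatorname{dist}(\psi_u(t),\{0,1\})\ge\mu^{|u|}\operatorname{dist}(t,\{0,1\}).\tag{1}$$

Let $Y:=[\lambda/3,1-\lambda/3]$ and fix an admissible bijection $\zeta:[0,1]\to Y$. Fix also an admissible bijection $h_0$ of $[0,1]$ that has slope $1/\lambda$ outside $Y$ and maps $Y$ onto $[\frac13,\frac23]\subset Y$. Then
$$h_0^\nu([\lambda^\nu,1-\lambda^\nu])\subset Y\qquad(\nu\in\mathbb N).\tag{2}$$
Define $h,h_*:[0,1]\to[0,1]$ by
$$h(\psi_a(t)):=\psi_a(h_0(t)),\qquad h_*(\psi_a(t)):=\psi_a(\zeta(t)),$$
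where $t\in[0,1)$, or $t=1$ and $a=q-1$. The map $h$ is an admissible bijection, whereas $h_*$ has jumps.

**Definition 9.** A *program* acts on $w$ registers with values in $[0,1]$ and on a data tape of $m\ge4$ cells with values in $\Sigma$. A window shows three consecutive cells $(c_1,c_2,c_3)$ and starts at the left end. A program is a finite list of instructions of three kinds.

- A *move* shifts the window by one cell.
- A *gate* applies a permutation of $\Sigma^3$ to the window.
- A *register instruction* acts on $c_1$ and on the value $t$ of one specified register, in one of these ways:
  - (R1) it applies $h^{\pm1}$ or $\zeta^{\pm1}$ to $t$, or $h_*$ in the stepped case;
  - (R2) it applies $\psi_{c_1}^{\pm1}$ to $t$;
  - (R3) if $t\in\psi_a(Y)$, it replaces $c_1$ by $c_1\pm a$.

Register instructions are partial maps. We use them only with the window at the right end for register 4, and at the left end for all other registers.

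**Lemma 10.**

1. *There are $2\nu+2$ register instructions that turn $(c_1,t)=(0,\psi_a(t'))$ into $(a,t')$ for all $a\in\Sigma$ and $t'\in[\lambda^\nu,1-\lambda^\nu]$. The reverse transformation takes equally many.*
2. *In the stepped case, four register instructions turn every $(0,t)$ with $t\in[0,1]$ into some $(a,t')$ with $\psi_a(t')=t$.*

**Proof.** For the first claim, apply $h$ $\nu$ times. By (2) the register now lies in $\psi_a(Y)$, so (R3) sets $c_1=a$. Then apply $h^{-1}$ $\nu$ times, followed by $\psi_{c_1}^{-1}$. The inverse of each of these instructions is again an instruction. For the second claim, apply $h_*$, (R3), $\psi_{c_1}^{-1}$ and $\zeta^{-1}$. ∎

We call these transformations *reading* a digit, and the reverse transformation *writing* a digit.

**Lemma 11.** *Suppose enough cells hold zero.*

1. *Rearranging the cells, or storing a function of two cells in a zero cell, takes $O(m^2)$ moves and gates.*
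2. *Consider a table of $N$ pairs $(u,v)\in\Sigma^k\times\Sigma^l$ with distinct keys $u$. Looking up the content of $k$ given cells, and storing the value in $l$ zero cells, takes $O(N(k+l)+m^2)$ moves and gates.*

**Proof.** Adjacent transpositions and the maps $(c_1,c_2,c_3)\mapsto(c_1,c_2,c_3+F(c_1,c_2))$ are gates. This gives the first claim.

For the second, arrange the cells as $s_0,y_1,s_1,\dots,y_{k+l},s_{k+l}$, where $y_1,\dots,y_k$ is the key and all other listed cells are zero. For each pair $(u,v)$, add $1$ to $s_0$ and sweep to the right:

- for $j\le k$, add $s_{j-1}\mathbf 1_{\{y_j=u_j\}}$ to $s_j$;
- for $j>k$, add $s_{j-1}$ to $s_j$ and $s_{j-1}v_{j-k}$ to $y_j$.

Then sweep back, undoing the changes to the $s_j$. This adds $v$ exactly when the key equals $u$, at cost $O(k+l)$. ∎

From now on implied constants may depend on $\alpha,w,r,p$. We write $\operatorname{poly}(K)$ for a bound $CK^C$ with such a constant. In particular, these bounds never depend on the parameter $\nu$ below.

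**Proposition 12.** *Let $d_x,d_y\le w$, $f\in\mathcal H^r$, $\nu\in\mathbb N$, and let $\varepsilon>0$ be small. Put $r':=\min\{r,1\}$ and let $K$ be the least integer with $\lambda^K\le\varepsilon^{1/r'}$. There is a program with $m\le\operatorname{poly}(K)$ and consecutive parts $\mathsf E,\mathsf M,\mathsf D$ of lengths*
$$|\mathsf E|\le\nu\operatorname{poly}(K),\qquad|\mathsf M|=O(\varepsilon^{-d_x/r}),\qquad|\mathsf D|\le\operatorname{poly}(K),$$
*and there is a set $S\subset[0,1]^{d_x}$, with the following properties.*

1. *We have $\operatorname{vol}(S)\le2d_x(q/\mu)^K\lambda^\nu$, and $S=\emptyset$ in the stepped case.*
2. *Start with a zero tape and registers $(x,0,\dots,0)$, where $x\notin S$. Then every instruction is defined when it is reached. At the end the tape is zero and the first $d_y$ registers hold $f(x)+O(\varepsilon)$. This remains true if the registers are overwritten by arbitrary numbers in $[0,1]$ just before $\mathsf D$.*
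3. *$\mathsf M$ uses no register. $\mathsf E$ consists of a part $\mathsf E'$ that does not use register 2, followed by a part $\mathsf E''$ that uses no other register.*

**Proof.** Write $d:=d_x$.

**Encoder.** Read $K$ digits from each of the first $d$ registers into fresh cells, treating register 2 last. In the stepped case this always succeeds. In the continuous case, (1) shows that it succeeds if each $x_i$ lies in some $\psi_u([\eta,1-\eta])$ with $u\in\Sigma^K$ and $\eta:=\lambda^\nu\mu^{-K}$. This excludes a set of measure at most $2dq^K\eta$.

**Memorizer.** Fixed-point arithmetic on $O(K)$ bits has Boolean circuits of size $\operatorname{poly}(K)$. By Lemma 11 such circuits cost $\operatorname{poly}(K)$ cells and instructions, and we leave intermediate results on the tape. Evaluating the maps $\psi_u$ in this arithmetic gives a dyadic point $\tilde x\in[0,1)^d$ with $\tilde x=x+O(\lambda^K)$. Rounding errors sum geometrically, because each $\psi_a$ is $\lambda$-Lipschitz. Hence $f(\tilde x)=f(x)+O(\varepsilon)$.

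Divide the unit cube into cubes of side $\delta=2^{-j}$. On the cube with lowest corner $\xi$, Taylor's theorem gives
$$f(\xi+\delta y)=P_\xi(y)+\delta^rg_\xi(y),\qquad y\in[0,1]^d.$$
Here $P_\xi$ is a polynomial map of degree less than $r$ with bounded coefficients, and $g_\xi$ lies in a fixed Hölder ball of order $r$. By Kolmogorov and Tikhomirov (1959), for $H\ge1$ this ball has an $H^{-r}$-net in the supremum norm with at most $\exp(C_0H^d)$ elements.

Take $H:=\delta\varepsilon^{-1/r}$, so that $\delta^rH^{-r}=\varepsilon$, and choose $j$ with $2^{-d}\theta K<H^d\le\theta K$. We fix the constant $\theta>0$ so small that the net has at most $\varepsilon^{-d/(2r)}$ elements. For small $\varepsilon$ we have $H\ge1$ and $\delta\le1$.

Write $\tilde x=\xi+\delta y$ and consult two tables, with keys and values of length $O(K)$.

- The first maps $\xi$ to the coefficients of $P_\xi$, rounded to accuracy $\varepsilon$, and to the index of a net element $g$ within $H^{-r}$ of $g_\xi$. It has $\delta^{-d}=O(\varepsilon^{-d/r}/K)$ entries.
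- The second maps the index of $g$, and the rounding $\bar y$ of $y$ to a dyadic grid of mesh comparable to $H^{-r/r'}$, to $\delta^rg(\bar y)$, rounded to accuracy $\varepsilon$. It has at most $\varepsilon^{-d/(2r)}\operatorname{poly}(K)$ entries.

By Lemma 11 the two lookups cost $O(\varepsilon^{-d/r})$. Since $g_\xi(y)-g(\bar y)=O(H^{-r})$, further arithmetic yields a point of $[0,1]^{d_y}$ equal to $f(x)+O(\varepsilon)$.

For its $i$-th coordinate $t_0$, compute successively $a_k\in\Sigma$ and dyadic $t_k\in[0,1]$ with $|\psi_{a_k}(t_k)-t_{k-1}|\le\lambda^K$, for $k=1,\dots,K$. The word $v_i:=a_1\cdots a_K$ satisfies
$$\psi_{v_i}(t)=f_i(x)+O(\varepsilon)\quad\text{for every }t\in[0,1].\tag{3}$$

**Decoder.** Apply $\zeta$ to every register. Write all cells that do not belong to the words $v_i$ into register 1. Then write each $v_i$, last digit first, into register $i$. By (1), all values before and after each writing have distance at least $\mu^m\lambda/3$ from $\{0,1\}$. So Lemma 10(1) applies with a parameter of size $O(m)$ in place of $\nu$. The tape is now zero, and (3) gives the claim. ∎

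## 4 Expressing piecewise affine maps with leaky ReLUs

**Definition 13.** For $s\ge2$, let $\mathcal G_s$ be the set of finite compositions of invertible affine maps of $\mathbb R^s$ and of maps that apply an activation to the first coordinate only. An element is *tame* on a set $X$ if it has such a representation in which every initial partial composition, including the whole map, is affine on $X$.

Since $\sigma_\alpha^{-1}(t)=-\alpha^{-1}\sigma_\alpha(-t)$, we may also apply $\sigma_\alpha^{-1}$ to a coordinate. In the stepped case we may therefore apply the unit jump $\sigma_\alpha^{-1}(\rho_{\alpha,1}(t))=t+\mathbf 1_{[0,\infty)}(t)$.

The next lemma is a fixed-slope form of the construction of monotone piecewise linear maps in Rochau et al. (2024); see also Duan et al. (2022).

**Lemma 14.** *Let $I_1<\dots<I_k$ be disjoint compact intervals, and let $\chi_j$ be admissible on $I_j$, with disjoint images $\chi_1(I_1)<\dots<\chi_k(I_k)$. These maps extend to an admissible bijection $\chi$ of $\mathbb R$. Applying any admissible bijection $\chi$ of $\mathbb R$ to one coordinate $x_i$ defines an element of $\mathcal G_s$. It is tame on $\{x_i\in I\}$ for each interval $I$ on which $\chi$ is affine.*

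**Proof.** Fill the gaps by admissible bijections and use slope one at both ends. To build $\chi$, start from its leftmost affine piece and insert the breakpoints from left to right. Each insertion composes with a map that is the identity to the left of one point and has a slope in $\lambda^{\mathbb Z}$ to its right. Such a map is affinely conjugate to an integer power of $\sigma_\alpha$. No partial composition has breakpoints other than those of $\chi$. ∎

A *box* is a product of nondegenerate compact intervals. A family of distinct boxes is *separated* if, in each coordinate, any two of their sides are equal or disjoint.

**Lemma 15.** *Let $(X_j)_{j\le k}$ and $(X_j')_{j\le k}$ be separated families in $\mathbb R^s$, with lowest corners $p_j$ and $p_j'$. Suppose that $g_j(x)=p_j'+D_j(x-p_j)$ maps $X_j$ onto $X_j'$ and that $\det D_j\in\lambda^{\mathbb Z}$. Then some $g\in\mathcal G_s$ is tame and equal to $g_j$ on each $X_j$.*

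**Proof.** **(1.)** We first act near one of the distinct points $p_1,\dots,p_k$, fixing a neighbourhood of each of the others. Let $a$ be a linear form with $a(p_j)\ne a(p_i)$ for all $i\ne j$. Let $\chi$ be an admissible bijection that is the identity near these $a(p_i)$ and affine near $a(p_j)$. For a vector $u$ with $a(u)=1$ put
$$F_u(x):=x+\big(\chi(a(x))-a(x)\big)u .$$
This map and its inverse are linearly conjugate to maps from Lemma 14. If also $a(u')=1$, then
$$F_{u'}^{-1}\circ F_u(x)=x+\big(\chi(a(x))-a(x)\big)(u-u').\tag{4}$$
Both $F_u$ and (4) are tame near all the points. We use two choices of $\chi$.

- If $\chi$ is a small nonzero translation near $a(p_j)$, then (4) translates a neighbourhood of $p_j$ by any prescribed $v\in\ker a$.
- If $\chi$ fixes $a(p_j)$ with slope $\lambda^{\pm1}$, then both maps fix $p_j$. The linear part of $F_u$ there has determinant $\lambda^{\pm1}$. That of (4) is $x\mapsto x+a(x)v$, for any prescribed $v\in\ker a$.

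**(2.)** The first choice moves a point along any line that misses the other points. As $s\ge2$, two such moves take it to any unoccupied position. Move the points in this way to an auxiliary tuple that avoids all $p_j$ and $p_j'$, and whose entries differ pairwise in every coordinate.

There every coordinate form can serve as $a$. Elementary shears generate $\mathrm{SL}(s,\mathbb R)$, so the second choice produces the linear parts $D_j$. Now move the points to the $p_j'$. We obtain $g_0\in\mathcal G_s$ that is tame and equal to $g_j$ near each $p_j$.

**(3.)** Because the families are separated, Lemma 14, applied in each coordinate, gives a map $\kappa$ that shrinks every $X_j$ towards $p_j$ by the factor $\lambda^l$. It gives a map $\kappa'$ that does the same for the $X_j'$. For large $l$ we have $g_0\circ\kappa=\kappa'\circ g_j$ on $X_j$. Take $g:=\kappa'^{-1}\circ g_0\circ\kappa$. Each factor is tame on the set to which it is applied. ∎

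**Definition 16.** Let $\Omega$ be a finite set of *control values*, numbered by an injection $N:\Omega\to\{1,2,\dots\}$. The *code* of $(\omega,y)\in\Omega\times[0,1]^s$ is $y+2N(\omega)(1,\dots,1)$. The codes fill disjoint cubes, all of which avoid the *idle cube* $[0,1]^s$.

For a finite alphabet $\Delta\supset\Sigma$, fix increasing affine maps $\pi_a:[0,1]\to[0,1]$, $a\in\Delta$, with disjoint images and a common slope in $\lambda^{\mathbb Z}$. Define $\pi_u$ for words $u$ by composition. We read $y_i=\pi_u(t)$ as a stack $u$ lying on top of a register $t$.

A *step* is a partial map of $\Omega\times[0,1]^s$ of one of two forms. The first applies a partial injection of $\Omega$ to $\omega$. For the second, write $\Omega=\Omega'\times\Gamma$ with $\Gamma\subset\Delta$, and $\omega=(\omega',a)$. The value $\omega'$ stays unchanged and selects one of the following operations:

- doing nothing;
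- a *shift* $(a,y_i,y_j)=(a,t,\pi_b(t'))\mapsto(b,\pi_a(t),t')$, for given $i\ne j$ and all $b\in\Gamma$;
- if $\Gamma=\Sigma$, a register instruction applied to $(a,y_i)$, for a given $i$.

**Lemma 17.** *For every finite composition of steps, some $g\in\mathcal G_s$ carries it out on codes wherever it is defined. Moreover, $g$ is tame and equal to the identity on the idle cube.*

**Proof.** It suffices to treat one step. We may also treat its operations one after another, since $\omega'$ does not change.

A partial injection translates cubes onto cubes. A shift maps the slab $y_j\in\pi_b([0,1])$ of the cube $(\omega',a)$ onto the slab $y_i\in\pi_a([0,1])$ of the cube $(\omega',b)$, with determinant one. Instruction (R3) permutes the slabs $y_i\in\psi_b(Y)$ of the cubes $(\omega',a)$ by translations. Add the unaffected cubes and the idle cube, with the identity on them. In each case the domains form a separated family, and so do the images. Lemma 15 applies.

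Different cubes have disjoint sides. So (R1) and (R2) are covered by Lemma 14, except for $h_*$. For $h_*$, first insert a unit jump at each discontinuity in the relevant coordinate, beginning with the largest. The pieces then have disjoint closures, and Lemma 14 maps them, and the sides of the other cubes, to their required images. All jumps lie above the idle cube. ∎

**Lemma 18.** *Let $g\in\mathcal G_s$, $R\ge1$ and $Z:=[-1,R+1]$. There is a network*
$$\Phi=V_\ell\circ\varsigma_\ell\circ\dots\circ V_1\circ\varsigma_1\circ V_0\tag{5}$$
*of width $s$, with $\ell\ge1$ and invertible affine $V_k$, such that $\Phi(Z^s)\subset Z^s$ and $\Phi=g$ on $Z^s\cap g^{-1}([0,R]^s)$. If $g$ is tame on the idle cube and maps it into itself, then all partial compositions in (5) are affine on that cube.*

**Proof.** The set $g(Z^s)$ is bounded. Follow $g$, in each coordinate, by the admissible map that is the identity on $[0,R]$ and has a sufficiently small slope elsewhere. The result maps $Z^s$ into itself.

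Whenever an activation acts on the first coordinate, the other coordinates are bounded for inputs in $Z^s$. Translate them into $(0,\infty)$, apply $\sigma_\alpha$, and translate back. Neither modification affects tameness on the idle cube. ∎

## 5 Running the coding scheme on a fixed machine

We now describe a machine on $s=5$ coordinates. It depends on $\alpha$ and on the case, but not on $w$.

Stacks 1 and 2 hold a *program tape*, to the left and to the right of a scanned cell. Stacks 3 and 4 hold the data tape, to the left and to the right of the window. Coordinate 5 is called the *port*. The control value consists of a state, the scanned symbol and the window. A shift moves the head on the program tape. A shift combined with a cyclic permutation of the window moves the window.

The program symbols are a blank, two markers $\vdash$ and $\dashv$, a turning symbol $\circlearrowleft$, a placeholder $*$, and the pairs $z=(\iota,e)$. Here $\iota$ is an instruction for five registers and $e\in\{+,-\}$ is a tag.

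Call $z$ *remote* if $\iota$ uses register 1 or 2. Its marker $\mathrm{mk}(z)$ is then $\vdash$ or $\dashv$, respectively. The states are:

- $\mathsf{go}_+$ and $\mathsf{go}_-$, with directions right and left;
- $\mathsf{out}_z$ for remote $z$, with direction left for register 1 and right for register 2;
- $\mathsf{back}_z$, with the direction opposite to that of $\mathsf{out}_z$.

One *cycle* has three phases.

1. **Execute.** In state $\mathsf{go}_e$, if the scanned symbol is a non-remote $(\iota,e)$, carry out $\iota$. In state $\mathsf{out}_z$, if the scanned symbol is $\mathrm{mk}(z)$, carry out the instruction of $z$. An instruction for register $i$ acts on $y_i$.
2. **Rewrite** the state and the scanned symbol. For remote $z=(\iota,e)$,
$$(\mathsf{go}_e,z)\mapsto(\mathsf{out}_z,*),\qquad(\mathsf{out}_z,\mathrm{mk}(z))\mapsto(\mathsf{back}_z,\mathrm{mk}(z)),\qquad(\mathsf{back}_z,*)\mapsto(\mathsf{go}_e,z).$$
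Also $(\mathsf{go}_e,\circlearrowleft)\mapsto(\mathsf{go}_{-e},\circlearrowleft)$. The map is undefined on $(\mathsf{out}_z,*)$ and $(\mathsf{back}_z,\mathrm{mk}(z))$, and it fixes all other pairs.
3. **Move** the head one cell in the direction of the new state.

The rewriting map is injective, so a cycle is a composition of steps.

For $w\ge5$, a *rotating run* acts on $(\omega,y_1,\dots,y_w)$. In cycle $t=0,1,\dots$ it uses $y_{5+(t\bmod(w-4))}$ as the port.

**Lemma 19.** *For the program of Proposition 12 there is a rotating run of $O(|\mathsf M|+|\mathsf E|^2+|\mathsf D|^2)$ cycles whose initial vector $y$ is an affine function of $x$, with the following property. For $x\notin S$ it ends with*
$$y_i=\pi_{u_i}\big(f_i(x)+O(\varepsilon)\big),\qquad|u_i|\le\operatorname{poly}(K)\qquad(i\le d_y).\tag{6}$$
*The number of cycles, the initial and final control values, and the words $u_i$ do not depend on $x$.*

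**Proof.** Lay out the program tape as
$$\vdash\ \ \mathsf E'\ \ \vdash\ \ \mathsf D^{\rm rev}\ \ \dashv\ \ \mathsf M^{\rm rev}\ \ \mathsf E''\ \ \circlearrowleft\ \ \dashv .$$
The instructions of $\mathsf E'$ and $\mathsf E''$ have tag $+$. Those of $\mathsf M$ and $\mathsf D$ have tag $-$ and are listed in reverse order. Start on the leftmost cell, numbered $0$, in state $\mathsf{go}_+$, with a zero data tape and with registers $(x,0,\dots,0)$ under the stacks. The initial $y$ is affine in $x$.

Give each symbol its own group of $w-4$ consecutive cells, filled up with blanks. Put the markers, the turning symbol and the remote instructions at positions divisible by $w-4$. A remote instruction delays the head by twice the distance to its marker, which is a multiple of $w-4$. Hence, if the head is on cell $k$ in state $\mathsf{go}_e$ at the start of cycle $t$, then $t\equiv ek\pmod{w-4}$. We can therefore replace each instruction for a register $i\ge5$ by the same instruction for the port, placed within its group so that the port is $y_i$ when it is executed.

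Travelling right, the head executes $\mathsf E'$ and $\mathsf E''$. Their remote instructions reach the outer markers, where the relevant stack is empty, so they act on the true registers. For registers 3 and 4 the same holds by the convention in Definition 9. Travelling left, the head executes $\mathsf M$ and then $\mathsf D$. We stop when it reaches the inner $\vdash$ in state $\mathsf{go}_-$.

The remote instructions of $\mathsf D$ reach the inner markers. For $\mathsf D$, registers 1 and 2 are thus the numbers in $[0,1]$ that encode everything beyond these markers. Proposition 12(2) permits this.

At the end, only the tape from one inner marker to the other and the zero data tape lie above the registers. This gives (6). Every remote instruction is at distance $O(|\mathsf E|+|\mathsf D|)$ from its marker, which gives the number of cycles. The motion of the head never depends on the data. ∎

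## 6 Universal approximation with one layer and proof of Theorem 4

Call the first four coordinates of a code the *head block*. We need a network $\Phi$ of width five with three properties.

- (P1) It performs one cycle on points of the form (head block, port), where the port lies in $[0,1]$ and carries no offset.
- (P2) On the idle cube, $\Phi(y_1,\dots,y_5)=(y_5,y_1,y_2,y_3,y_4)$, and all partial compositions in (5) are affine there.
- (P3) It maps a cube $Z^5$, containing all these points, into itself, where $Z=[-1,R+1]$.

To construct it, use Lemma 15 to add the offset $2N(\omega)$ to the port while fixing the idle cube. Apply the map that Lemma 17 gives for one cycle. Use Lemma 15 again to remove the offset from the port while permuting the coordinates of the idle cube. This is allowed, because a cyclic permutation of five coordinates has determinant one and fixes the origin. Finally apply Lemma 18. The resulting depth $\ell$ does not depend on $w$.

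**Lemma 20.** *There is $w_0=w_0(\alpha)$ such that for every $w\ge w_0$ there are a layer $T$ of width $w$, an integer $P\le w$ and an invertible affine map $\Theta$ of $\mathbb R^w$ with the following properties. List a configuration of a rotating run as its head block, followed by the other $w-4$ values in the order in which they will become the port.*

1. *The map $\Theta^{-1}\circ T^P\circ\Theta$ performs one cycle of the rotating run, wherever that cycle is defined.*
2. *The points $T^n(\Theta v)$, for all $n\ge0$ and all such lists $v$, lie in one bounded set.*

**Proof.** **(1.) A shift register.** Let $a:=\lfloor w/20\rfloor$. By Bertrand's postulate there are primes in $(a,2a]$ and in $(2a,4a]$. For large $w$ we have $a\ge\ell$, and the product of these primes exceeds $w$. So one of them, $P$, does not divide $w$. Put
$$P_1=\dots=P_4:=P,\qquad P_5:=w-4P .$$
Then $P_i\ge\ell$ and $\sum_iP_i=w$. Consider the recurrence
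$$X_i(t+P_i)=\Phi(X(t))_i,\qquad i=1,\dots,5.\tag{7}$$
It consists of five queues, or *lanes*. Its state at time $t$ is made of the $w$ numbers $X_i(t+k)$ with $0\le k<P_i$.

Initially, let $(X_1(0),\dots,X_4(0))$ be a head block, and let the other $w-4$ entries lie in $[0,1]$. As long as the cycles are defined, $X(t)$ consists of a head block and a port when $P\mid t$, and it lies in the idle cube at all other times.

Follow an entry that leaves lane 5 at time $t$.

- If $P\mid t$, it serves as the port, and it next leaves lane 5 at time $t+P_5$.
- Otherwise, by (P2), it passes through lanes $1,\dots,5$, and it next leaves lane 5 at time $t+w$.

In both cases the time increases by $w$ modulo $P$. Since $\gcd(w,P)=1$, the entry eventually serves as the port. Every entry outside the head block reaches lane 5. Thus $P$ time steps permute the $w-4$ positions outside the head block in such a way that every orbit contains the port position. This permutation is therefore a single cycle. Ordering the positions along it, we see that $P$ steps of (7) perform one cycle of the rotating run.

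**(2.) One layer.** For $1\le k\le\ell$ let $\Phi_k:=V_{k-1}\circ\varsigma_{k-1}\circ\dots\circ V_0$ be the $k$-th preactivation in (5). Let $z(t)$ consist of
$$z_k(t):=\Phi_k(X(t-k+1))\in\mathbb R^5\quad(1\le k\le\ell),\qquad X_i(t+k)+1\quad(1\le i\le5,\ 1\le k\le P_i-\ell).$$
These are $5\ell+\sum_i(P_i-\ell)=w$ numbers. Give $z_k$ the activation $\varsigma_k$, and give the remaining *delay neurons* the activation $\sigma_\alpha$. By (P3) all $X_i(t)$ lie in $Z$, so $\sigma_\alpha$ acts as the identity on the delay neurons.

We have $z_{k+1}(t+1)=V_k(\varsigma_k(z_k(t)))$ for $k<\ell$, and
$$V_\ell\big(\varsigma_\ell(z_\ell(t))\big)_i=X_i(t+1+P_i-\ell).$$
Together with the delay neurons, this supplies exactly the numbers $X_i(t+1+k)$ for $0\le k\le P_i-\ell$. They determine $z_1(t+1)=V_0(X(t+1))$ and the new delay neurons. So $z(t+1)$ is an invertible affine function of the activated $z(t)$. That is, $z(t+1)=T(z(t))$ for a layer $T$ of width $w$.

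**(3.) Affine access.** We compare $z(t)$ with the state of (7) at a time $t$ divisible by $P$. For $2\le k\le\ell$, the vector $X(t-k+1)$ is idle, because $\ell\le P$. By (P2) it is a permutation of the five state entries $X_i(t+P_i-k+1)$. At $t=0$ we take this as the definition of $X(-1),\dots,X(1-\ell)$.

On the idle cube, $\Phi_k$ is affine and injective. So $z_k(t)$ is a fixed invertible affine function of those five entries. The other state entries correspond in the same way to $z_1(t)$ and the delay neurons. This defines $\Theta$ and proves the first claim.

Step (2.) used only (7) and (P3). It therefore remains valid if some cycle is undefined, and it shows that $z(t)$ stays in a fixed bounded set. ∎

**Proof of Theorem 4.** Take $T,P,\Theta$ from Lemma 20.

**(1.) Hölder maps.** Let $f\in\mathcal H^r$. We may assume that $\varepsilon$ is small. Take the run of Lemma 19, and let $n$ be $P$ times its number of cycles. Let $A_{\rm in}(x)$ be the image under $\Theta$ of its initial list. Let $A_{\rm out}$ apply $\Theta^{-1}$, select the coordinates that hold $y_1,\dots,y_{d_y}$ at the end, remove their offsets, and invert the affine maps $\pi_{u_i}$.

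By (6), the tied network $\phi:=A_{\rm out}\circ T^n\circ A_{\rm in}$ satisfies
$$\phi(x)=f(x)+O(\varepsilon)\qquad(x\in[0,1]^{d_x}\setminus S).$$

In the stepped case $S$ is empty, and we take $\nu=1$. In the continuous case, Lemma 20(2) and $|u_i|\le\operatorname{poly}(K)$ give $|\phi|\le\exp(\operatorname{poly}(K))$ on the whole cube. This bound does not depend on $\nu$, which is the purpose of the inner markers. Hence
$$\|\phi-f\|_{L^p(S)}\le\exp(\operatorname{poly}(K))\,\big(2d_x(q/\mu)^K\lambda^\nu\big)^{1/p}\le\varepsilon$$
for a suitable $\nu$ bounded by a polynomial in $K$.

Since $K=O(\log(1/\varepsilon))$, we obtain
$$n=O(\varepsilon^{-d_x/r})+\operatorname{poly}(K)=O(\varepsilon^{-d_x/r}).$$
Replacing $\varepsilon$ by a constant multiple proves the second statement.

**(2.) Universality.** Polynomial maps are dense in $L^p(\mathcal K,\mathbb R^{d_y})$ and in $C^0(\mathcal K,\mathbb R^{d_y})$. After invertible affine changes of the input and the output, $\mathcal K$ lies in the unit cube and a given polynomial map lies in $\mathcal H^1$. These changes are absorbed by $A_{\rm in}$ and $A_{\rm out}$. ∎

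## 7 Universal approximation with one block and proof of Theorem 5

At width two there are no separate stacks for the data tape. We place the data on a second track of the program tape and let them travel with the head.

**Proof of Theorem 5.** **(1.) The program.** Regard the data tape as cyclic, and let the window advance by one cell after each program symbol. Blanks and markers do nothing else. Convert the program of Proposition 12 as follows:

- replace a move to the right by one blank;
- replace a move to the left by $m-1$ blanks;
- follow every other instruction by $m-1$ blanks.

The effect is unchanged. Denote the converted parts by tildes and the blank by $\circ$. The first track is
$$\vdash\ \circ^{m-1}\ \tilde{\mathsf E}\ \tilde{\mathsf M}\ \vdash\ \circ^{m-1}\ \tilde{\mathsf D}\ \circ^{m}\ \dashv .$$

**(2.) The machine.** We use $s=w$ coordinates. Stacks 1 and 2 hold the tape, and all other stacks are empty. A tape symbol is either $*$ or a pair $(\iota,y)$ of a first-track symbol and some $y\in\Sigma\cup\{\square\}$. A pair is *empty* if $y=\square$, and *filled* otherwise. Remote pairs $z$, their markers, and the states $\mathsf{out}_z,\mathsf{back}_z$ are defined as in Section 5.

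The further states $\mathsf{go}$, $\mathsf{carry}_y$ (for $y\in\Sigma$) and $\mathsf{turn}$ move right, $\mathsf{home}$ moves left, and $\mathsf{take}$ does not move. A cycle again executes, rewrites and moves. Non-remote instructions are executed in state $\mathsf{go}$. Remote ones are executed in state $\mathsf{out}_z$ on a cell bearing $\mathrm{mk}(z)$. The rewriting rules are listed below, with $a$ ranging over pairs.

| Before | After | Condition |
|---|---|---|
| $\mathsf{go},\,a$ | $\mathsf{take},\,a$ | $a$ not remote |
| $\mathsf{go},\,z$ | $\mathsf{out}_z,\,*$ | $z$ remote |
| $\mathsf{out}_z,\,a$ or $\mathsf{back}_z,\,a$ | unchanged | $a$ does not bear $\mathrm{mk}(z)$ |
| $\mathsf{out}_z,\,a$ | $\mathsf{back}_z,\,a$ | $a$ bears $\mathrm{mk}(z)$ |
| $\mathsf{back}_z,\,*$ | $\mathsf{take},\,z$ | |
| $\mathsf{take},\,(\iota,y)$ | $\mathsf{carry}_{c_1},\,(\iota,\square)$ | $y\in\Sigma$; the window $(c_1,c_2,c_3)$ becomes $(c_2,c_3,y)$ |
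| $\mathsf{carry}_y,\,a$ or $\mathsf{home},\,a$ | unchanged | $a$ filled |
| $\mathsf{carry}_y,\,(\iota,\square)$ | $\mathsf{turn},\,(\iota,y)$ | |
| $\mathsf{turn},\,a$ | $\mathsf{home},\,a$ | $a$ empty |
| $\mathsf{home},\,a$ | $\mathsf{go},\,a$ | $a$ empty |

The new state and symbol identify the rule that was used, and each rule is injective. Hence a cycle is a composition of steps.

**(3.) The run.** At the start of round $k=0,1,\dots$, the head is on cell $k$ in state $\mathsf{go}$. The $m-3$ data values that follow the window cyclically fill the cells $k,\dots,k+m-4$, and all other cells are empty.

The round executes symbol $k$, takes the first of these values into the window, deposits the old $c_1$ in cell $k+m-3$, and returns to cell $k+1$. This advances the window and restores the invariant.

We stop after $\tilde{\mathsf D}$. As in Lemma 19, the decoder treats everything to the left of the inner marker as register 1. The remaining tape has length $O(m|\mathsf D|)$, and its final content is the same for all $x\notin S$. So (6) holds, with a number of cycles and a final control value independent of $x$.

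Let $L:=|\mathsf E|+|\mathsf M|+|\mathsf D|$. There are $O(mL)$ rounds of $O(m)$ cycles each. In addition, at most $|\mathsf E|+|\mathsf D|$ remote instructions take $O(mL)$ cycles each. For $\nu$ polynomial in $K$, the total is at most $\varepsilon^{-d_x/r}\operatorname{poly}(K)$.

**(4.) The block.** Lemmas 17 and 18 give a network $\Phi$ of width $w$ that performs one cycle and maps a cube containing all codes into itself. Then $B:=V_0\circ\Phi\circ V_0^{-1}$ is a block, and $\Phi^n=V_0^{-1}\circ B^n\circ V_0$. The affine input and output maps, the choice of $\nu$, and the passage to general targets are now as in the proof of Theorem 4, with $V_0$ in place of $\Theta$. ∎

## 8 A lower bound on the number of iterations

We count sign patterns, in the manner of Goldberg and Jerrum (1995) and Koiran and Sontag (1998).

**Proof of Theorem 7.** Write $d:=d_x$. Fix a smooth function $g$ supported in $(0,1)^d$ and equal to $1$ on $Q:=[\frac14,\frac34]^d$. For $N\in\mathbb N$ let $J:=\{0,\dots,N-1\}^d$ and $M:=N^d$. For a small constant $a>0$, the functions
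$$f_\xi(x):=\tfrac12+aN^{-r}\sum_{j\in J}\xi_j\,g(Nx-j),\qquad\xi\in\{\pm1\}^J,$$
completed by zero components, belong to $\mathcal H^r$. Take $N:=\lfloor(a2^{-d-3}/\varepsilon)^{1/r}\rfloor$. Suppose that each $f_\xi$ is within $\varepsilon$ in $L^1$ of the first component $\phi_\xi$ of a tied network with at most $n$ iterations.

**(1.)** For $y\in Q$ put $x_j:=(j+y)/N$. If $\operatorname{sgn}(\phi_\xi(x_j)-\frac12)\ne\xi_j$, then the error at $x_j$ is at least $aN^{-r}$. So the proportion of such $j$, averaged over $y$, is at most $2^d\varepsilon N^r/a\le\frac18$.

Fix $y$ for which the average of this proportion over $\xi$ is at most $\frac18$. For at least half of all $\xi$ it is then at most $\frac14$. By Hoeffding's inequality, one sign vector is this close to at most $2^Me^{-M/8}$ vectors $\xi$. The networks therefore produce at least $\frac12e^{M/8}$ sign vectors on the points $x_j$.

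**(2.)** Enumerating activation patterns gives at most $C^n$ affine functions on $\mathbb R^w$ whose signs at a point determine, for each $k\le n$, which of at most $C^n$ affine maps computes $B^k$ there. Evaluate these functions at the points $A_{\rm in}(x_j)$. Form also, for each of the affine maps and each $j$, the resulting first output minus $\frac12$.

This gives $H\le2MC^n$ polynomials of degree at most two in the coefficients of $A_{\rm in}$ and $A_{\rm out}$. They are affine functions of a fixed number $D$ of monomials, so they take at most $(2H+1)^D$ sign vectors. These signs and $k$ determine the sign vector of the network. Consequently,
$$\tfrac12e^{M/8}\le n\,(4MC^n+1)^D .$$
For large $M$ this forces $n\ge c'M$ with a constant $c'>0$. Since $M$ is of order $\varepsilon^{-d/r}$, the theorem follows. ∎

## 9 Conclusion and outlook

For leaky ReLU networks, tying and freezing the hidden layers costs no width. One fixed block is universal at width $\max\{2,d_x,d_y\}$, and in large dimensions one fixed layer is. With a unit step in some activations the same holds for uniform approximation. The target enters only through the two affine maps and the number of iterations. The input map stores a whole program and must be given to very high precision, so the results concern expressivity rather than training.

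Two questions remain. We do not know the least possible $w_0$, and in particular whether a single layer of width two can be universal. We also do not know whether the logarithmic factor in Theorem 5 can be removed at small widths.

## References

- V. Abadie, C. Hutter, H. Bölcskei. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
- C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
- O. Bournez, J. Cohen, A. Wurm. A universal uniform approximation theorem for neural networks. *MFCS*, 2025.
- O. Bournez, J. Cohen, A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
- Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.
- Y. Cai. Vocabulary for universal approximation: a linguistic perspective of mapping compositions. *ICML*, 2024.
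- B. Chu, B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2, 1989.
- Y. Duan, L. Li, G. Ji, Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. Preprint, 2022.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.
- N. Kim, C. Min, S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.
- P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.
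- P. Koiran, E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.* 86, 1998.
- A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
- C. Leiserson, J. Saxe. Retiming synchronous circuitry. *Algorithmica* 6, 1991.
- O. B. Lupanov. On an approach to the synthesis of control systems: the principle of local coding. *Problemy Kibernetiki* 14, 1965.
- C. Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. *Nonlinearity* 4, 1991.
- S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. *ICLR*, 2021.
- D. Rochau, R. Chan, H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.
- J. Shin, N. Kim, G. Hwang, S. Park. Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371, 2025.
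- H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.
- D. Yarotsky, A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.
- S. Zhang, J. Lu, H. Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML*, 2023.
- *How much can loops replace parameters? Sharp parameter-computation frontiers for looped neural networks.* arXiv:2612.29078, 2026.
- *Optimal all-time approximation and width separation in fixed ReLU recurrences.* arXiv:2612.30035, 2026.
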